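# Learning a Random Walk: Endogenous Trends and Biased Forecasts in Autoregressive Models with Forecast Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic gradient learning in a purely autoregressive model with forecast feedback $a\in(-1,1)$ whose rational expectations equilibrium has a unit root. With one lag the algorithm is least squares, and its estimates are known to be consistent. We prove that the economy nevertheless has the scaling limit of the equilibrium random walk only if $a=0$. For $a>1/2$ it almost surely either follows a trend of order $t^{a/(2(1-a))}$ or has subdiffusive fluctuations of order $t^{(1-a)/(2a)}$. If the disturbances have full support, both cases occur, and the forecast bias vanishes almost surely if and only if $a<2/3$. With $p\ge2$ lags, a random walk equilibrium and full support, trends arise with positive probability as soon as $a>1/(p+1)$, and their exponent is random.

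**JEL Code:** C22, C62, D83

**Key words:** Rational expectations, learning, unit roots, stochastic gradient algorithm

## Contents

1. Introduction
2. The Model
3. Convergence Analysis
4. Growth Analysis
5. Convergence Results

# Chapter 1. Introduction

A rational expectations equilibrium (REE) is usually called learnable if the agents' parameter estimates converge to its parameter. For a stable equilibrium this is a sensible criterion: a small error in the coefficients has a small effect on the forecasts and on the economy. At a unit root the criterion is less convincing. An error of order $1/t$ already changes the long-run behaviour of an autoregression, and every error is multiplied by a growing regressor.

ZENNER (1994) studied the Stochastic Gradient (SG) algorithm in autoregressive models with forecast feedback $a$. He proved consistency for $|a|<1$ when the REE is stable, and his argument also covers every first order model. For a unit root he noted that the sum $r_t$ of the squared regressors grows at most polynomially, and he reported simulations suggesting $r_t/t\to\infty$. This leads to the question of the present paper. *If agents learn that they live in a random walk, does the economy they produce behave like one, and do their forecasts become rational?*

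Earlier work on non-stationary equilibria (EVANS/HONKAPOHJA (1994), ZENNER (1995, 1996)) is concerned with the convergence of the estimates. It is also known that least squares learning slows down when the feedback exceeds $1/2$; see MARCET/SARGENT (1995) and CHRISTOPEIT/MASSMANN (2018, 2019). CHEVILLON/MAVROEIDIS (2017) show that learning about a mean can generate long memory. In our problem the estimation error sets the growth rate of the regressor, which in turn sets the speed of learning. To our knowledge this interaction has not been analysed.

For the first order model we treat the whole range $|a|<1$. The estimates $\theta_t$ always converge to one, but the economy behaves as follows.

| Feedback | Order of $r_t$ | Behaviour of $y_t$ |
|---|---|---|
| $a<1/2$ | $t^2$ | diffusive, with a Brownian limit only if $a=0$ |
| $a=1/2$ | $t^2\log t$ or $t^2/\log t$ | logarithmic corrections |
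| $a>1/2$, eventually $\theta_t>1$ | $t^{1/(1-a)}$ | trend of order $t^{a/(2(1-a))}$ |
| $a>1/2$, eventually $\theta_t<1$ | $t^{1/a}$ | fluctuations of order $t^{(1-a)/(2a)}$ |

The first two orders of $r_t$ hold in probability, the last two almost surely. For $a>1/2$ one of the last two cases occurs with probability one. Both have positive probability if the disturbances have full support, or if the agents start with the equilibrium parameter.

Along a trend, $t(\theta_t-1)$ converges to a constant, so the estimates converge very fast. Yet for $a=2/3$ the forecast bias has a non-zero limit on these paths, and for $a>2/3$ it diverges. Thus the condition $a<1$ for learning the parameter must be replaced by $a<2/3$ for learning to forecast rationally.

With $p\ge2$ lags a further effect appears. Along a trend the SG-algorithm stops correcting the short-run coefficients, and their limits determine the growth exponent. For a random walk equilibrium and disturbances with full support, the exponent comes arbitrarily close, with positive probability, to every number in $\big(\frac12,\frac{ap}{2(1-a)}\big]$. For $p\ge 2$ we do not classify all paths.

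Chapter 2 presents the model. Chapter 3 analyses the estimation error, and Chapter 4 the growth of the regressors. Chapter 5 contains the main theorems and two examples.

# Chapter 2. The Model

We use the model of ZENNER (1994) without exogenous variables,

$$y_{t+1}=\boldsymbol\phi'\boldsymbol z_t+a\,y^e_{t+1}+w_{t+1},\qquad \boldsymbol z_t=(y_t,\dots,y_{t-p+1})',\qquad t\ge0. \tag{2.1}$$

Throughout, $|a|<1$ and $b:=1-a$. The rational expectations parameter is $\bar{\boldsymbol\theta}=\boldsymbol\phi/b$. We write $\Delta y_t=y_t-y_{t-1}$ and $\mathbf 1=(1,\dots,1)'$.

**Assumption (A.1): (Behavioural Assumption)** The forecasts are $y^e_{t+1}=\boldsymbol\theta_t'\boldsymbol z_t$, where

$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+r_t^{-1}\boldsymbol z_t(y_{t+1}-\boldsymbol\theta_t'\boldsymbol z_t),\qquad r_t=\sum_{s=0}^t\|\boldsymbol z_s\|^2. \tag{2.2}$$

The initial values $\boldsymbol\theta_0$ and $\boldsymbol z_0\ne0$ are non-random. □

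**Assumption (A.2): (Stochastic Assumption)** The $w_t$ are martingale differences for a filtration $\{\mathcal F_t\}$. There are constants $\sigma>0$, $\mu>2$ and $K$ such that $\mathrm E[w_{t+1}^2|\mathcal F_t]=\sigma^2$ and $\mathrm E[|w_{t+1}|^\mu|\mathcal F_t]\le K$ a.s. □

**Assumption (A.3): (Unit Root)** $\mathbf 1'\bar{\boldsymbol\theta}=1$. □

These three assumptions are in force unless stated otherwise. The next one is used only where it is mentioned.

**Assumption (A.4): (Full Support)** $\mathrm P[w_{t+1}\in I|\mathcal F_t]>0$ a.s. for every $t$ and every non-empty open interval $I$. □

We put $\lambda_t=\|\boldsymbol z_t\|^2/r_t$. The actual law of motion has coefficients $f(\boldsymbol\theta_t)$, where $f(\boldsymbol\theta)=b\bar{\boldsymbol\theta}+a\boldsymbol\theta$. The *forecast bias* is

$$e_t=y^e_{t+1}-\mathrm E[y_{t+1}|\mathcal F_t]=b(\boldsymbol\theta_t-\bar{\boldsymbol\theta})'\boldsymbol z_t.$$

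For $p=1$ the recursion (2.2) is ordinary least squares and the REE is a random walk. With $\delta_t=\theta_t-1$ the model becomes

$$y_{t+1}=(1+a\delta_t)y_t+w_{t+1},\qquad \delta_{t+1}=(1-b\lambda_t)\delta_t+r_t^{-1}y_tw_{t+1}. \tag{2.3}$$

# Chapter 3. Convergence Analysis

## Preliminary Results

We shall use three known results.

**Lemma 3.1: (CHOW (1965), LAI/WEI (1982))** *Let $c_t$ be adapted. Then $\sum_{s<t}c_sw_{s+1}$ converges a.s. on $[\sum c_s^2<\infty]$. It is a.s. $O\big(1+(\sum_{s<t}c_s^2)^{1/2+\epsilon}\big)$ for every $\epsilon>0$. Moreover, $W_t:=\sum_{s=1}^tw_s^2\sim\sigma^2t$ a.s.*

**Lemma 3.2: (HELLAND (1982), Theorems 2.5 and 3.2)** *Let $c_{n,s}$ be $\mathcal F_s$-measurable and let $\nu_n$ be finite stopping times. If $\max_{s<\nu_n}|c_{n,s}|\to0$ and $\sum_{s<\nu_n}c_{n,s}^2\to v$ in probability, with $v$ constant, then*
$$\sigma^{-1}\sum_{s<\nu_n}c_{n,s}w_{s+1}\Rightarrow N(0,v).$$
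*Suppose the hypotheses hold for each $u\ge0$, with $\nu_n(u)$ non-decreasing and right-continuous in $u$, and with $v(u)$ continuous, strictly increasing and zero at zero. Then the sums converge as processes to $B(v(u))$, where $B$ is a Brownian motion.*

The Lindeberg condition of the cited theorems follows from (A.2).

**Proposition 3.3: (ZENNER (1994), Lemma 3.3, Theorems 3.5 and 5.3)** *Assume only (A.1) and (A.2). Then $r_t\to\infty$ a.s. Furthermore $\boldsymbol\theta_t\to\bar{\boldsymbol\theta}$ a.s. if $p=1$, and also if $a=0$ and $1-\sum\phi_ix^i$ has no zero in $|x|\le1$.*

We also compare sums with integrals. The sum $\sum_{s\le t}\|\boldsymbol z_s\|^2r_s^{-c}$ converges for $c>1$, is $O(\log r_t)$ for $c=1$, and is $O(r_t^{1-c})$ for $c<1$. If $\lambda_t\to0$, then the divergent sums, and the tails of the convergent ones, are asymptotic to the corresponding integrals of $u^{-c}$.

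## Main Results

For the rest of this chapter let $p=1$. Put $r_{-1}=0$ and

$$S_t=r_{t-1}\delta_t,\qquad Q_t=\sum_{s=1}^t(\Delta y_s)^2,\qquad D_t=\sum_{s<t}\delta_s^2y_s^2,\qquad V_t=\sqrt{r_t}+D_t+\max_{s\le t}|S_s|.$$

By (2.2), $S_{t+1}-S_t=y_t\Delta y_{t+1}$. Summation gives the identity familiar from DICKEY/FULLER (1979),

$$y_t^2=y_0^2+Q_t+2S_t. \tag{3.1}$$

By (2.3) and Minkowski's inequality,

$$\big|\sqrt{Q_t}-\sqrt{W_t}\big|\le\sqrt{D_t}. \tag{3.2}$$

We shall read (3.1) as a formula for the state in terms of the estimation error.

**Lemma 3.4:** *Almost surely, $t+y_t^2=O(V_t)$ and $r_t=O(tV_t)$.*

**Proof:** By (3.2), $W_s/2-D_s\le Q_s\le2W_s+2D_s$. Hence (3.1) gives $W_s/2\le y_s^2+2V_t$ for $s\le t$. Summing over $1\le s\le t$, we obtain
$$(\sigma^2/4+o(1))t^2\le V_t^2+2tV_t,$$
so $t=O(V_t)$. The upper bound for $Q_t$ then gives $y_t^2=O(V_t)$. The last claim follows because $V_t$ is non-decreasing. ■

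For $t\ge1$ define

$$U_t=r_{t-1}^b\delta_t,\qquad N_t=\sum_{s<t}r_s^{-a}y_sw_{s+1},\qquad N_t^*=\max_{s\le t}|N_s|.$$

**Theorem 3.5:** *The following statements hold almost surely.*

(i) *For $0<\kappa<\min\{b,1/2\}$ we have $|\delta_t|+\lambda_t=O(r_t^{-\kappa})$, $D_t=O(r_t^{1-2\kappa})$ and $V_t=O(r_t^{1-\kappa})$.*

(ii) $U_t=N_t+O(1)+o(N_t^*)$.

(iii) *If $a>1/2$, then $U_t$ converges to a finite limit $L\ne0$.*

*In case (iii), both $\mathrm P(L>0)$ and $\mathrm P(L<0)$ are positive if (A.4) holds or if $\theta_0=1$.*

**Proof:** Proposition 3.3 gives $V_t=o(r_t)$, so $\lambda_t\to0$ by Lemma 3.4. For $t\ge1$, (2.3) becomes

$$U_{t+1}=(1+\pi_t)U_t+N_{t+1}-N_t,\qquad \pi_t=(1-b\lambda_t)(1-\lambda_t)^{-b}-1=O(\lambda_t^2). \tag{3.3}$$

Therefore

$$|U_t-N_t|\le\exp\Big(\sum_{1\le s<t}|\pi_s|\Big)\Big(|U_1-N_1|+\sum_{1\le s<t}|\pi_s||N_s|\Big). \tag{3.4}$$

Here $\sum_{s<t}|\pi_s|=o(\log r_t)$. By Lemma 3.1, $N_t^*=O(r_t^{\max\{1/2-a,0\}+\epsilon})$. Thus $\delta_t=O(r_t^{-\kappa})$. The bounds for $D_t$ and $V_t$ follow, and Lemma 3.4 gives the bound for $\lambda_t$. This proves (i).

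In particular, $\sum\lambda_t^2=O(\sum y_t^2r_t^{-1-\kappa})<\infty$. Now (3.4) gives (ii).

Let $a>1/2$. Then $\pi_t\ge0$ by Bernoulli's inequality, and $\Pi_t=\prod_{1\le s<t}(1+\pi_s)$ increases to a finite limit. By (3.3), $M_t=U_t/\Pi_t$ is a martingale with increments $c_tw_{t+1}$, where $c_t=r_t^{-a}y_t/\Pi_{t+1}$. Moreover,

$$\sum_{s\ge t}c_s^2\le v_t:=\frac{r_{t-1}^{1-2a}}{(2a-1)\Pi_t^2},\qquad \frac1{v_t}\sum_{s\ge t}c_s^2\to1\quad\text{a.s.} \tag{3.5}$$

Since $v_1$ is a constant, $M_t$ converges a.s. and in $L^2$. Hence $L=M_\infty\Pi_\infty$ exists.

To exclude $M_\infty=0$ we study the martingale tail, in the spirit of HEYDE (1977). Let $X_t=(M_\infty-M_t)/\sqrt{v_t}$. Given $\mathcal F_t$, it has mean zero and second moment at most $\sigma^2$. By (3.5) and bounded convergence, $\mathrm E[X_t^2|\mathcal F_t]\to\sigma^2$ in probability. The Burkholder–Rosenthal inequality bounds $\mathrm E[|X_t|^\mu|\mathcal F_t]$ by a constant.

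On the event $\mathrm E[X_t^2|\mathcal F_t]\ge\sigma^2/2$, Hölder's inequality therefore bounds $\mathrm E[X_t^+|\mathcal F_t]=\mathrm E[X_t^-|\mathcal F_t]$ away from zero. By the Cauchy–Schwarz inequality, each sign of $X_t$ then has conditional probability at least some constant $c>0$. At least one of the two signs forces $M_\infty\ne0$. So $\mathrm P[M_\infty\ne0|\mathcal F_t]\ge c$ with probability tending to one, and Lévy's zero-one law gives $M_\infty\ne0$ a.s.

Finally,
$$\mathrm E[M_\infty|\mathcal F_1]=M_1=|y_0|^{2b}(a\delta_0+w_1/y_0).$$
Under either of the stated conditions this variable takes both signs with positive probability. Hence so does $M_\infty$. ■

# Chapter 4. Growth Analysis

## Determination of $r_t$ for One Lag

**Theorem 4.1:** *Let $p=1$. The following statements hold almost surely.*

(i) *If $a\le1/2$, then $\log r_t\sim2\log t$ and $Q_t\sim\sigma^2t$.*

(ii) *If $a>1/2$, then*
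$$r_t\sim(2bLt)^{1/b},\quad y_t^2\sim2Lr_t^a\quad\text{on }[L>0],\qquad\quad r_t\sim\Big(\frac{\sigma^2t}{2|L|}\Big)^{1/a}\quad\text{on }[L<0].$$

**Proof:** (i) Theorem 3.5 gives $V_t=O(r_t^{1/2+\epsilon})$ and $D_t=O(r_t^\epsilon)$ for every $\epsilon>0$. Apply Lemma 3.4 and then (3.2).

(ii) We have $S_t\sim Lr_t^a$ and $D_t=O(r_t^{2a-1})=o(r_t^a)$. Hence $V_t=O(r_t^a)$, and $t=O(r_t^a)$ by Lemma 3.4. By (3.1) and (3.2),

$$y_t^2=\sigma^2t+(2L+o(1))\,r_t^a. \tag{4.1}$$

Suppose $L>0$. Since $r_t^b-r_{t-1}^b\sim b\,y_t^2r_t^{-a}$, equation (4.1) gives $t=O(r_t^b)=o(r_t^a)$. Hence $y_t^2\sim2Lr_t^a$ and $r_t^b-r_{t-1}^b\to2bL$.

Suppose $L<0$. Since $y_t^2\ge0$, we have $2|L|r_t^a\le(1+o(1))\sigma^2t$, and in particular $r_t=o(t^2)$. For fixed $\epsilon\in(0,1)$, the interval $[(1-\epsilon)t,t]$ therefore contains a time $s$ with $y_s^2=o(t)$. Applying (4.1) at this time gives
$$2|L|r_t^a\ge2|L|r_s^a\ge(1-\epsilon)\sigma^2t-o(t).$$
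Let $\epsilon\to0$. ■

## Trends with Several Lags

Let $p\ge2$. For $\boldsymbol\theta\in\mathbb R^p$ put

$$\gamma_j(\boldsymbol\theta)=-\sum_{i>j}\theta_i,\qquad \psi_{\boldsymbol\theta}(x)=1-\sum_{j=1}^{p-1}\gamma_j(\boldsymbol\theta)x^j,\qquad m(\boldsymbol\theta)=\psi_{\boldsymbol\theta}(1).$$

With $\boldsymbol u_t=(\Delta y_t,\dots,\Delta y_{t-p+2})'$ we have
$$\boldsymbol\theta'\boldsymbol z_t=(\mathbf 1'\boldsymbol\theta)y_t+\boldsymbol\gamma(\boldsymbol\theta)'\boldsymbol u_t.$$
If $\mathbf 1'\boldsymbol\theta=1$, then $1-\sum\theta_ix^i=(1-x)\psi_{\boldsymbol\theta}(x)$, and $m(\boldsymbol\theta)=\sum i\theta_i$ is the mean lag.

Put $\eta_t=\mathbf 1'\boldsymbol\theta_t-1$. The place of (3.1) is taken by the quantity

$$J_t=r_{t-1}\eta_t-\frac p2\Big(y_t^2-\sum_j\gamma_j(\boldsymbol\theta_t)y_{t-j}^2\Big).$$

**Lemma 4.2:** *Apply (2.2) to an arbitrary real sequence $y_t$, and let*
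$$\zeta_t=\|\boldsymbol u_t\|+\|\boldsymbol u_{t+1}\|+(|\eta_t|+\lambda_t)\|\boldsymbol z_t\|.$$
*With constants depending only on $p$ and a bound for $\|\boldsymbol\theta_t\|$,*

$$J_t=r_{t-1}\eta_t-\tfrac p2m(\boldsymbol\theta_t)y_t^2+O(\|\boldsymbol z_t\|\|\boldsymbol u_t\|),$$
$$\boldsymbol\theta_{t+1}-\boldsymbol\theta_t=O(\|\boldsymbol z_t\|\zeta_t/r_t),\qquad J_{t+1}-J_t=O(\zeta_t^2).$$

**Proof:** The first claim is immediate. The second holds because the prediction error equals $\Delta y_{t+1}-\eta_ty_t-\boldsymbol\gamma(\boldsymbol\theta_t)'\boldsymbol u_t$. Inserting this expression in (2.2) gives

$$r_t\eta_{t+1}-r_{t-1}\eta_t=\eta_t\boldsymbol z_t'(\boldsymbol z_t-y_t\mathbf 1)+(\mathbf 1'\boldsymbol z_t)\big(\Delta y_{t+1}-\boldsymbol\gamma(\boldsymbol\theta_t)'\boldsymbol u_t\big).$$

The first term on the right is $O(\zeta_t^2)$. For $0\le j<p$,
$$(\mathbf 1'\boldsymbol z_t)\Delta y_{t+1-j}=\tfrac p2(y_{t+1-j}^2-y_{t-j}^2)+O(\zeta_t^2).$$
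Finally, replacing $\boldsymbol\theta_t$ by $\boldsymbol\theta_{t+1}$ in the bracket of $J_{t+1}$ costs $O(\lambda_t\|\boldsymbol z_t\|\zeta_t)=O(\zeta_t^2)$. ■

For the rest of this chapter suppose that $0<a<1$ and $m(\bar{\boldsymbol\theta})>0$. Define

$$H(\boldsymbol\theta)=\frac{a\,m(\boldsymbol\theta)}{2b\,m(\bar{\boldsymbol\theta})},\qquad k(\boldsymbol\theta)=m(f(\boldsymbol\theta))=b\,m(\bar{\boldsymbol\theta})+a\,m(\boldsymbol\theta). \tag{4.2}$$

Where $k(\boldsymbol\theta)>0$, put
$$\beta(\boldsymbol\theta)=1-\frac{a\,m(\boldsymbol\theta)}{k(\boldsymbol\theta)}=\frac1{1+2H(\boldsymbol\theta)}.$$

We call $\boldsymbol\theta^*$ *admissible* if

- $\mathbf 1'\boldsymbol\theta^*=1$ and $\psi_{\boldsymbol\theta^*}$ has no zero in $|x|<1$,
- $\psi_{f(\boldsymbol\theta^*)}$ has no zero in $|x|\le1$, and
- $H^*:=H(\boldsymbol\theta^*)>1/2$.

Fix such a $\boldsymbol\theta^*$ and write $\beta^*=\beta(\boldsymbol\theta^*)$. Choose $\kappa>0$ with $h:=1/2+2\kappa<\min\{1,H^*\}$. Let $\mathcal G_n(\epsilon)$ be the event

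$$\|\boldsymbol\theta_n-\boldsymbol\theta^*\|<\epsilon,\quad y_n>n^h,\quad \|\boldsymbol u_n\|<n^{-h}y_n,\quad |J_n|<n^{-h}y_n^2,\quad \Big|\frac{r_{n-1}}{pny_n^2}-\beta^*\Big|<\epsilon.$$

We show first that this state can be reached, and then that it starts a trend.

**Lemma 4.3:** *Under (A.4), for every $\epsilon>0$ we have $\mathrm P(\mathcal G_n(\epsilon))>0$ for all large $n$.*

**Proof:** The map $(w_1,\dots,w_n)\mapsto(y_1,\dots,y_n)$ is a homeomorphism of $\mathbb R^n$, and $\mathcal G_n(\epsilon)$ is an open condition. By (A.4), it suffices to find one sequence $y_t$ which satisfies this condition for all large $n$.

For $\varrho<1$ close to one, the vector $(\varrho^i\theta_i^*)_i$ is within $\epsilon/4$ of $\boldsymbol\theta^*$ and defines a stable autoregression. Drive this autoregression by independent fair signs. Proposition 3.3 with $a=0$ provides a bounded sequence along which $r_t\to\infty$ and eventually $\|\boldsymbol\theta_t-\boldsymbol\theta^*\|<\epsilon/2$. Follow this sequence up to a large time $n_0$, and continue with $y_{n_0+j}=j^{H^*}$ for $j\ge1$.

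Expanding the square in (2.2) and using $\lambda_t\le1$ gives the usual Lyapunov inequality

$$\|\boldsymbol\theta_{t+1}-\boldsymbol\theta^*\|^2\le\|\boldsymbol\theta_t-\boldsymbol\theta^*\|^2+(y_{t+1}-\boldsymbol\theta^{*\prime}\boldsymbol z_t)^2/r_t.$$

Since $\mathbf 1'\boldsymbol\theta^*=1$, the last term at $t=n_0+j$ is at most
$$\frac{C(1+j)^{2H^*-2}}{r_{n_0}+j^{2H^*+1}},$$
with $C$ independent of $n_0$. The sum over $j\ge0$ tends to zero as $n_0\to\infty$, by dominated convergence. Fix $n_0$ so large that $\|\boldsymbol\theta_t-\boldsymbol\theta^*\|<\epsilon$ for all $t\ge n_0$.

Along this sequence $r_{t-1}/(pty_t^2)\to\beta^*$, and

$$\eta_{t+1}=\Big(1-\frac{2H^*+1+o(1)}t\Big)\eta_t+O(t^{-2}).$$

Thus $\eta_t=O(1/t)$ and $\zeta_t=O(t^{H^*-1})$. Lemma 4.2 gives $J_n=O(y_n^2/n)$. Also $\|\boldsymbol u_n\|=O(y_n/n)$. Since $h<\min\{1,H^*\}$, all five conditions hold for large $n$. ■

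**Proposition 4.4:** *Let $\epsilon$ be sufficiently small and $n$ sufficiently large. On $\mathcal G_n(\epsilon)$, the following has probability at least $1/2$ given $\mathcal F_n$: the estimates converge to a limit $\boldsymbol\theta_\infty$ with $\|\boldsymbol\theta_\infty-\boldsymbol\theta^*\|\le2\epsilon$, and $y_t/t^{H(\boldsymbol\theta_\infty)}$ has a finite positive limit.*

**Proof:** In Steps 1–4 all implied constants are non-random and independent of $n$ and of small $\epsilon$. Write $k_t=k(\boldsymbol\theta_t)$.

*Step 1: A stopping time.* The model reads

$$\boldsymbol u_{t+1}=\boldsymbol F(\boldsymbol\theta_t)\boldsymbol u_t+(a\eta_ty_t+w_{t+1})(1,0,\dots,0)', \tag{4.3}$$

where $\boldsymbol F(\boldsymbol\theta)$ is the companion matrix of $\boldsymbol\gamma(f(\boldsymbol\theta))$. By admissibility, there is a norm in which $\boldsymbol F(\boldsymbol\theta)$ contracts by a factor $\rho\in(0,1)$ for all $\boldsymbol\theta$ near $\boldsymbol\theta^*$.

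Following BEVERIDGE/NELSON (1981), introduce the permanent component

$$Y_t=k_t^{-1}\Big(y_t-\sum_j\gamma_j(f(\boldsymbol\theta_t))y_{t-j}\Big)=y_t+\boldsymbol c(\boldsymbol\theta_t)'\boldsymbol u_t,$$

where $\boldsymbol c$ is Lipschitz near $\boldsymbol\theta^*$. As long as the estimates stay near $\boldsymbol\theta^*$,

$$Y_{t+1}-Y_t=\frac{a\eta_ty_t+w_{t+1}}{k_t}+O(\|\boldsymbol\theta_{t+1}-\boldsymbol\theta_t\|\|\boldsymbol u_{t+1}\|). \tag{4.4}$$

Put $A_t=r_{t-1}/(pY_t^2)$. Let $T$ be the first $t\ge n$ at which one of the following fails:

(a) $\|\boldsymbol\theta_t-\boldsymbol\theta^*\|\le2\epsilon$;

(b) $Y_t>0$ and $Y_t\ge\frac12(t/s)^hY_s$ for $n\le s\le t$;

(c) $\|\boldsymbol u_t\|\le t^{-\kappa}Y_t$;

(d) $\beta^*/2\le A_t/t\le2\beta^*$ and $|\eta_t|\le m(\boldsymbol\theta^*)/(\beta^*t)$.

On $\mathcal G_n(\epsilon)$ we have $Y_n=y_n(1+O(n^{-h}))$, and Lemma 4.2 gives $A_n\eta_n=m(\boldsymbol\theta_n)/2+O(n^{-h})$. So $T>n$. For $n\le t<T$ we have $Y_t\ge t^h/4$, $\|\boldsymbol z_t\|=O(Y_t)$ and $\lambda_t=O(1/t)$.

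*Step 2: The disturbances.* Let $\omega_t=w_{t+1}/(k_tY_t)$. The martingales
$$\sum_{n\le t<T}t^\kappa\omega_t\qquad\text{and}\qquad\sum_{n\le t<T}t^{\kappa-1}A_t\omega_t$$
have increments of conditional variance $O(t^{-1-2\kappa})$. Let $\mathcal E$ be the event that all their partial sums have modulus at most one and that $\sum_{t\ge n}t^{-1-\kappa}w_{t+1}^2\le1$. The inequalities of Doob and Markov give $\mathrm P[\mathcal E|\mathcal F_n]\ge1/2$ for large $n$.

From now on we work on $\mathcal E$. Abel summation gives, for finite $t$ with $n\le s\le t\le T$,

$$\Big|\sum_{s\le j<t}\omega_j\Big|\le2s^{-\kappa},\qquad \Big|\sum_{n\le j<t}A_j\omega_j\Big|\le2t^{1-\kappa}. \tag{4.5}$$

Put $\chi_t=\sum_{s=n}^t\rho^{t-s}s^{-h}(1+|w_{s+1}|)$, so that $\chi_t\ge1/t$. Since $2h=1+4\kappa$, the Cauchy–Schwarz inequality gives

$$\sum_{t\ge n}t^{3\kappa}\chi_t^2=O(1). \tag{4.6}$$

Iterating (4.3), and using $Y_s\le2Y_t$ from (b), we obtain $\zeta_t=O(Y_t\chi_t)$ for $n\le t<T$.

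*Step 3: Conditions (a) and (c) cannot fail at $T$.* By Lemma 4.2, $\boldsymbol\theta_{t+1}-\boldsymbol\theta_t=O(\chi_t/t)=O(\chi_t^2)$ for $t<T$. Hence

$$\|\boldsymbol\theta_t-\boldsymbol\theta_s\|=O(s^{-3\kappa}),\qquad n\le s\le t\le T. \tag{4.7}$$

This gives (a). By (4.4), for $t<T$,

$$g_t:=\frac{Y_{t+1}}{Y_t}-1=\frac{a\eta_t}{k_t}+\omega_t+O(\chi_t^2),\qquad g_t=O(\chi_t)=O(t^{-3\kappa/2}). \tag{4.8}$$

Thus $Y_{t+1}\ge Y_t/2$ and $\|\boldsymbol u_{t+1}\|=O(t^{-3\kappa/2}Y_{t+1})$. This gives (c). It also shows that $Y_s=O((s/t)^hY_t)$ for $n\le s\le t\le T$.

*Step 4: Conditions (d) and (b) cannot fail at $T$.* By Lemma 4.2 and (4.6), for $n\le t\le T$,

$$|J_t|\le|J_n|+O\Big(\sum_{n\le s<t}Y_s^2\chi_s^2\Big)=O(t^{-\kappa}Y_t^2).$$

Consequently

$$A_t\eta_t=\tfrac12m(\boldsymbol\theta_t)+O(t^{-\kappa}). \tag{4.9}$$

For $t<T$, equations (4.8) and (4.9) yield

$$A_{t+1}=\frac{A_t+1+O(\chi_t)}{(1+g_t)^2}=A_t+\beta(\boldsymbol\theta_t)-2A_t\omega_t+O(t^{-\kappa}+t\chi_t^2).$$

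Summing, and using (4.5) and (4.6), we get

$$A_t=A_n+\sum_{n\le s<t}\beta(\boldsymbol\theta_s)+O(t^{1-\kappa}),\qquad n\le t\le T. \tag{4.10}$$

Therefore $A_t/t=\beta^*+O(\epsilon+n^{-\kappa})$. Together with (4.9) this gives (d).

Since $am/(2k)=H\beta$, it also gives
$$\frac{a\eta_t}{k_t}=\frac{H^*+O(\epsilon+n^{-\kappa})}t\ge\frac ht.$$
By (4.5), (4.6) and (4.8),

$$\log\frac{Y_t}{Y_s}=\sum_{s\le j<t}\frac{a\eta_j}{k_j}+O(s^{-\kappa})\ge h\log\frac ts-\log2,\qquad n\le s\le t\le T. \tag{4.11}$$

This is (b). Hence $T=\infty$ on $\mathcal E$.

*Step 5: The limit.* By (4.7), $\boldsymbol\theta_t=\boldsymbol\theta_\infty+O(t^{-3\kappa})$. Now (4.10) gives $A_t=\beta(\boldsymbol\theta_\infty)t+O(t^{1-\kappa})$, and (4.9) gives
$$a\eta_t/k_t=H(\boldsymbol\theta_\infty)/t+O(t^{-1-\kappa}).$$
By the equality in (4.11), $\log Y_t-H(\boldsymbol\theta_\infty)\log t$ is a Cauchy sequence. Finally $y_t/Y_t\to1$ by (c). ■

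# Chapter 5. Convergence Results

## One Lag – Weak Feedback

For $a<1/2$ and a Brownian motion $B$, let

$$Z(u)=u^a\int_0^uv^{-a}\,dB(v),\qquad Z(0)=0.$$

By the law of the iterated logarithm, $Z$ is continuous at zero and $Z(u)=o(u)$ at infinity. For $0<a<1/2$ it is the noise reinforced Brownian motion of BERTOIN (2020). This is the scaling limit of the elephant random walk, whose martingale analysis (BERCU (2018)) parallels (3.3).

**Theorem 5.1:** *Let $p=1$ and $-1<a<1/2$. Almost surely the equation*

$$R'(t)=t+2Z(R(t)),\qquad R(0)=0, \tag{5.1}$$

*has exactly one non-decreasing solution on $[0,\infty)$. Jointly in distribution, with the first convergence in $D[0,\infty)$,*

$$\Big(\frac{y_{\lfloor nt\rfloor}^2}{\sigma^2n}\Big)_{t\ge0}\Rightarrow R',\qquad \frac{r_n}{\sigma^2n^2}\Rightarrow R(1),\qquad n(\theta_n-1)\Rightarrow\frac{Z(R(1))}{R(1)}.$$

*Different values of $a$ give different laws of $R'$. In particular, $R'$ is a squared Brownian motion if and only if $a=0$.*

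**Proof:** By rescaling we may take $\sigma=1$.

*Step 1: Uniqueness.* We use a comparison argument for right-hand sides which increase in time; compare WEND (1969) and MCCRICKERD (2019). Let $R$ and $\tilde R$ be non-decreasing solutions. For $\epsilon>0$ we have $R(\epsilon)>0$, since $R$ cannot vanish on an interval. At a first time $t$ with $\tilde R(t)=R(t+\epsilon)$ we would have
$$\tilde R'(t)\ge R'(t+\epsilon)=\tilde R'(t)+\epsilon,$$
which is impossible. So $\tilde R(t)<R(t+\epsilon)$ for all $t$. Let $\epsilon\to0$ and exchange the two solutions.

*Step 2: The estimation error on the clock $r_t$.* Put $\nu(u)=\min\{t:r_t>u\}$ and $Z_n(u)=S_{\nu(n^2u)}/n$. Since $\lambda_t\to0$, we have $r_{\nu(u)-1}\sim u$ and

$$n^{4a-2}\sum_{s<\nu(n^2u)}r_s^{-2a}y_s^2\to\frac{u^{1-2a}}{1-2a}\quad\text{a.s.},$$

while the largest summand tends to zero. By Lemma 3.2, the process $n^{2a-1}N_{\nu(n^2u)}$ converges to $\int_0^uv^{-a}dB(v)$. Since $S_t=r_{t-1}^aU_t$, Theorem 3.5 (ii) gives $Z_n\Rightarrow Z$ on compact subsets of $(0,\infty)$.

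To control small $u$, split the values of $r_{t-1}$ into dyadic intervals. Theorem 3.5 (ii) gives an a.s. finite $C$ such that

$$\sup_{u\le\epsilon}|Z_n(u)|\le\frac Cn\sum_{j:\ r_0\le2^j\le2n^2\epsilon}2^{ja}\big(1+N^*_{\nu(2^j)}\big).$$

By Doob's inequality, $\mathrm EN^*_{\nu(2^j)}=O(2^{j(1/2-a)})$. The sum therefore has expectation $O(n\sqrt\epsilon)$. Hence $Z_n\Rightarrow Z$ on compact subsets of $[0,\infty)$.

*Step 3: Return to calendar time.* Put
$$R_n(t)=n^{-2}\int_0^{nt}y_{\lfloor s\rfloor}^2ds,\qquad q_n(t)=\frac{y_0^2+Q_{\lfloor nt\rfloor}}n.$$
We have $S_{\nu(n^2R_n(t))}=S_{\lfloor nt\rfloor}$. Indeed, the two indices agree if $y_{\lfloor nt\rfloor}\ne0$, and $S$ does not change while $y=0$. With right derivatives, (3.1) thus becomes

$$R_n'(t)=q_n(t)+2Z_n(R_n(t)).$$

By Theorem 4.1, $q_n(t)\to t$ locally uniformly. By Skorokhod's representation we may assume that $Z_n\to Z$ locally uniformly as well.

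Since $Z$ grows at most linearly, Gronwall's inequality, applied until $R_n$ reaches a large fixed level, bounds $R_n$ on each compact interval for large $n$. So the $R_n$ are locally equi-Lipschitz. Every limit point is a non-decreasing solution of (5.1), which proves existence. By Step 1, $R_n\to R$ and $R_n'\to R'$ locally uniformly. The three limits follow, because $n\delta_n=Z_n(R_n(1))/R_n(1)$.

Finally, (5.1) implies $R(t)\to\infty$. At the time $t$ with $\int_0^tR'=1$ we have $Z(1)=(R'(t)-t)/2$. So the law of $R'$ determines $\operatorname{Var}Z(1)=1/(1-2a)$, and hence $a$. For $a=0$, Lemma 3.2 identifies $R'$ as a squared Brownian motion. ■

## One Lag – Critical Feedback

Let $\tau_t=\delta_t\sqrt{r_{t-1}}/\sigma$ be the Dickey–Fuller statistic for known variance.

**Theorem 5.2:** *Let $p=1$ and $a=1/2$. Then $\tau_t/\sqrt{2\log t}\Rightarrow N(0,1)$. Moreover, the sequence*

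$$\frac{r_t}{t^2(\log t)^{\operatorname{sgn}\delta_t}}$$

*and its reciprocal are bounded in probability.*

**Proof:** Here $U_t=\sigma\tau_t$. By Theorem 4.1, the conditional variance of $N_t$ is $\sigma^2\sum_{s<t}\lambda_s\sim2\sigma^2\log t$. Lemma 3.2 and Theorem 3.5 (ii) give the first claim.

Put $\ell=\sqrt{\log t}$. The conditional variance accumulated over $[t/2,t]$ is $o(\ell^2)$. With Lenglart's inequality we obtain

$$\max_{s\le t}|U_s|=O_P(\ell),\qquad \max_{t/2\le s\le t}|U_s-U_t|=o_P(\ell),\qquad 1/|U_t|=O_P(1/\ell).$$

Hence $V_t=O_P(\ell\sqrt{r_t})$. Lemma 3.4 gives $t/\sqrt{r_t}=O_P(\ell)$ and $\sqrt{r_t}/t=O_P(\ell)$. It remains to prove one further bound for each sign of $\delta_t$.

If $\delta_t<0$, then (3.1) gives $2|U_t|\sqrt{r_{t-1}}\le y_0^2+Q_t$. So $\sqrt{r_t}/t=O_P(1/\ell)$ on this event.

If $\delta_t>0$, then outside an event of vanishing probability we have, for $t/2\le s\le t$,
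$$y_s^2\ge U_t\sqrt{r_{s-1}},\qquad\text{and hence}\qquad\sqrt{r_s}-\sqrt{r_{s-1}}\ge U_t/3.$$
So $t/\sqrt{r_t}=O_P(1/\ell)$ on this event. ■

## One Lag – Strong Feedback

**Theorem 5.3:** *Let $p=1$ and $1/2<a<1$, and let $L$ be as in Theorem 3.5. Then $L\ne0$ a.s., and both signs have positive probability if (A.4) holds or if $\theta_0=1$.*

(i) *On $[L>0]$, almost surely $y_t$ is eventually of constant sign, $\tau_t\to+\infty$, and*
$$|y_t|\sim\sqrt{2L}\,(2bLt)^{a/(2b)},\qquad t(\theta_t-1)\to\frac1{2b}.$$

(ii) *On $[L<0]$, almost surely $\tau_t\to-\infty$ and*
$$1-\theta_t\sim|L|^{1/a}(\sigma^2t/2)^{-b/a}.$$
*If $\mathrm P(L<0)>0$, then under $\mathrm P(\,\cdot\,|L<0)$,*
$$\sqrt{2a|1-\theta_t|}\;y_t\Rightarrow N(0,\sigma^2).$$

Thus $y_t$ has exponent $a/(2b)>1/2$ in the first case and $b/(2a)<1/2$ in the second. The equilibrium exponent $1/2$ is their geometric mean, but it has probability zero.

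**Proof:** The almost sure asymptotics follow from $\delta_t\sim Lr_t^{-b}$ and Theorem 4.1. In case (i), Lemma 3.1 gives $w_t=o(\sqrt t)$. Hence $\Delta y_{t+1}=o(|y_t|)$, and the sign of $y_t$ stabilizes.

It remains to prove the normal limit. Put $g_t=-a\delta_t$ and $\alpha=b/a$, and choose $\alpha<\alpha_1<\alpha_2<1$. For given $t$ let $t_0=t-\lfloor t^{\alpha_2}\rfloor$, and let $\bar g$ be the point of $[t^{-\alpha_1},t^{-\alpha/2}]$ nearest to $g_{t_0}$. Then $\bar g$ is $\mathcal F_{t_0}$-measurable, and a.s. on $[L<0]$

$$\max_{t_0\le s\le t}|g_s/\bar g-1|\to0.$$

Define $x_{t_0}=0$ and $x_{s+1}=(1-\bar g)x_s+w_{s+1}$. The coefficients of the disturbances in $\sqrt{2\bar g}\,x_t$ tend to zero uniformly, and their squares sum to $1+o(1)$. Lemma 3.2 gives $\sqrt{2\bar g}\,x_t\Rightarrow N(0,\sigma^2)$ under $\mathrm P(\cdot|A)$, for every $n$ and every non-null $A\in\mathcal F_n$. By approximation, the same holds for $A=[L<0]$.

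On this event, subtracting the two recursions gives, for large $t$,

$$|y_t-x_t|\le(1-\bar g/2)^{t-t_0}|y_{t_0}|+o(1)\sum_{s=t_0}^{t-1}\bar g(1-\bar g/2)^{t-1-s}|x_s|.$$

The first term tends to zero, because $y_{t_0}=O(t)$ and $\bar g\,t^{\alpha_2}\ge t^{\alpha_2-\alpha_1}$. Since $\mathrm E[|x_s|\,|\mathcal F_{t_0}]\le\sigma/\sqrt{\bar g}$, the sum multiplied by $\sqrt{\bar g}$ has expectation at most $2\sigma$. Hence $\sqrt{\bar g}\,(y_t-x_t)\to0$ in probability on $[L<0]$. ■

We can now say when the agents learn to forecast rationally.

**Theorem 5.4:** *Let $p=1$.*

(i) *If $-1<a<2/3$, then $e_t\to0$ a.s.*

(ii) *If $2/3\le a<1$, then $e_t\sim y_t/(2t)$ a.s. on $[L>0]$. On this event, $e_t$ has a finite non-zero limit if $a=2/3$, and $|e_t|$ diverges at the rate $t^{(3a-2)/(2b)}$ if $a>2/3$. On $[L<0]$, $e_t\to0$ in probability.*

*Consequently, if (A.4) holds or if $\theta_0=1$, then $e_t\to0$ a.s. if and only if $a<2/3$.*

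**Proof:** We have $e_t=b\delta_ty_t$. Lemma 3.4 and Theorem 3.5 give $e_t^2=O(r_t^{1-3\kappa})$ for every positive $\kappa<\min\{b,1/2\}$. If $a<2/3$, we may take $\kappa>1/3$. The remaining claims follow from Theorem 5.3. ■

## Several Lags

**Theorem 5.5:** *Let $p\ge2$, $0<a<1$ and $m(\bar{\boldsymbol\theta})>0$, and suppose that (A.4) holds. Let $\boldsymbol\theta^*$ be admissible and $\epsilon>0$. Then, for any initial values, the following has positive probability: $\boldsymbol\theta_t$ converges to a limit $\boldsymbol\theta_\infty$ within $\epsilon$ of $\boldsymbol\theta^*$, and $y_t/t^H$ has a finite positive limit, where*

$$H=\frac a{2(1-a)}\cdot\frac{m(\boldsymbol\theta_\infty)}{m(\bar{\boldsymbol\theta})}.$$

**Proof:** Combine Lemma 4.3 and Proposition 4.4. ■

The exponent of Theorem 5.3 (i) is thus multiplied by the ratio of the perceived mean lag to the rational mean lag.

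**Corollary 5.6:** *Let $p\ge2$, $\bar{\boldsymbol\theta}=(1,0,\dots,0)'$ and $1/(p+1)<a<1$, and suppose that (A.4) holds. Let $I$ be an open interval which meets $\big(\frac12,\frac{ap}{2(1-a)}\big]$. Then with positive probability $y_t\sim Ct^H$ for some random $C>0$ and $H\in I$.*

**Proof:** Consider the real polynomials $\psi$ of degree less than $p$ with $\psi(0)=1$ and $\operatorname{Re}\psi\ge0$ on $|x|\le1$. They form a convex set. It contains $1-x$, and also
$$1+2\sum_{j=1}^{p-1}(1-j/p)x^j,$$
whose real part on the unit circle is the Fejér kernel. Hence $\psi(1)$ takes every value in $[0,p]$.

Given such a $\psi$, define $\boldsymbol\theta^*$ by $1-\sum\theta_i^*x^i=(1-x)\psi(x)$. By the minimum principle, $\psi$ has no zero in $|x|<1$. The polynomial $\psi_{f(\boldsymbol\theta^*)}=b+a\psi$ has positive real part on $|x|\le1$. Therefore $\boldsymbol\theta^*$ is admissible whenever $H(\boldsymbol\theta^*)=a\psi(1)/(2b)>1/2$. Apply Theorem 5.5. ■

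## Examples

In both examples the disturbances are independent and normally distributed.

**Example 5.7:** Suppose that inflation equals average expected inflation plus a shock. As in Example 5.5 of ZENNER (1994), a share $a\in(0,1)$ of the firms learns, while the others expect the last observation to repeat itself. Then

$$y_{t+1}=(1-a)y_t+a\,y^e_{t+1}+w_{t+1},$$

and (A.3) holds whatever the share. In the REE both groups make the same forecast, and inflation is a random walk.

Let the learning firms use one lag. If they form a majority, inflation either trends or is subdiffusive, and the Dickey–Fuller statistic diverges almost surely. If their share exceeds two thirds, then with positive probability their forecast bias grows without bound, although their estimate tends to the correct value.

If they use four lags, any share above one fifth produces trends with positive probability. □

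**Example 5.8:** Let $p=2$, $a=0.9$ and $\boldsymbol\phi=(-0.1,\,0.2)'$. Then $\bar{\boldsymbol\theta}=(-1,2)'$, and the REE has the characteristic roots $1$ and $-2$. It is therefore explosive.

Here $m(\bar{\boldsymbol\theta})=3$. The vector $\boldsymbol\theta^*=(1,0)'$ is admissible, since $\psi_{\boldsymbol\theta^*}=1$, $\psi_{f(\boldsymbol\theta^*)}(x)=1+0.2x$ and $H(\boldsymbol\theta^*)=3/2$. By Theorem 5.5, with positive probability the learning economy grows only polynomially.

Chapter 5 of ZENNER (1994) remarks, without proof, that a root outside the unit circle leads almost surely to geometric growth. This example shows that the remark needs a qualification when a unit root is also present. □
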